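# The distance between two independent Metropolis-Hastings operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the kernel operators of two independent Metropolis-Hastings algorithms with the same non-atomic target $\pi$ and arbitrary proposal distributions equivalent to $\pi$. Although the operators need not commute, their distance on $L^2(\pi)$ equals the uniform distance between the two rejection probabilities. One algorithm has no larger asymptotic variance than the other for every square integrable function if and only if it rejects no more often at almost every state, and the worst case relative efficiency is given by an exact formula. We also determine how well an operator can be approximated using $r$ importance weights, which gives the optimal form of an approximation lemma of Gåsemyr (2006). Examples mark the limits of these results. On $L^p(\pi)$, $1<p<\infty$, the distance formula becomes an inequality with best constant $\max\{p-1,1/(p-1)\}$. No such inequality holds in total variation. Among reversible acceptance rules based on the Hastings ratio, the distance formula holds only for multiples of the Metropolis rule.

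Key words: Asymptotic variance, covariance ordering, independent chain, martingale transform, spectral approximation.

## 1 Introduction

Let $\pi$ be a probability measure on a space $\Omega$. By a proposal we mean a probability measure $q$ equivalent to $\pi$. Write $w=d\pi/dq$ for the importance weight, $w^*\le\infty$ for its essential supremum, and $u=1/w$. At the state $x$, the independent Metropolis-Hastings (IMH) algorithm (Hastings (1970), Tierney (1994)) accepts a draw $y$ from $q$ with probability $\min\{1,w(y)/w(x)\}$. The probability of rejection at $x$ is

$$\lambda(x)=1-\int\min\{u(x),u(y)\}\,\pi(dy),\tag{1}$$

and the kernel operator is

$$Tf(x)=\lambda(x)f(x)+\int\min\{u(x),u(y)\}f(y)\,\pi(dy).\tag{2}$$

Functions are real valued, and relations between them are understood $\pi$-almost everywhere. We use $\|\cdot\|_p$ both for the norm of $L^p(\pi)$ and for the operator norm on that space. Let $L^2_0$ be the subspace of $L^2(\pi)$ of functions with mean zero. For $f\in L_0^2$, the autocovariances of the stationary chain are $\langle f,T^nf\rangle$. The asymptotic variance, which may be infinite, is

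$$\sigma^2(f)=\|f\|_2^2+2\sum_{n\ge1}\langle f,T^nf\rangle .$$

Objects belonging to a second proposal $q'$ carry a prime.

A single operator $T$ is well understood. Liu (1996) diagonalized it on finite spaces, and Smith and Tierney (1996) computed its powers. Gåsemyr (2006) proved that on a continuous space its spectrum consists of $1$ and the essential range $\Lambda$ of $\lambda$; see also Atchadé and Perron (2007). Exact convergence rates are given in Wang (2022).

Less is known about the relation between two such operators. Gåsemyr's proof rests on his lemma 5, which constructs proposals $q'$ with finitely or countably many weights such that $|u-u'|\le 1/n$. For these he proves two separate estimates, $\|\lambda-\lambda'\|_\infty\le2/n$ and $\|T-T'\|_2\le3/n$. We ask how far this can be improved. For non-atomic $\pi$ the two quantities turn out to be equal, for every pair of proposals:

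$$\|T-T'\|_2=\|\lambda-\lambda'\|_\infty .\tag{3}$$

The weights may be unbounded, and they may order the states in unrelated ways. The special case $q'=\pi$ is the known rate $1-1/w^*$. It follows from (3) that $r$ weights always suffice for an error of $(1-1/w^*)/(2r-1)$, and that no smaller error is possible when $\Lambda$ is an interval.

The same argument decides when one proposal is better than another. It is known that $\sigma^2\le\sigma'^2$ for all functions exactly when $T'-T$ is a positive operator (Mira (2001), Neal and Rosenthal (2023), Salmon and Rosenthal (2024)). Positivity is usually verified through the ordering of Peskun (1973) and Tierney (1998), as in the comparison of multiple-try samplers by Bertholom et al. (2026). For non-atomic $\pi$, however, two different IMH kernels are never ordered in Peskun's sense. The closest result we know of is due to Deligiannidis and Lee (2018), who bound $\sigma^2(f)+\|f\|_2^2$ from both sides by multiples of $\int f^2/(1-\lambda)\,d\pi$. Their bounds give a comparison of two proposals that loses a factor equal to the inverse of the mean acceptance rate. We show, for non-atomic $\pi$, that

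$$\sup_f\frac{\sigma^2(f)}{\sigma'^2(f)}=\operatorname{ess\,sup}\frac{(1+\lambda)(1-\lambda')}{(1-\lambda)(1+\lambda')},\tag{4}$$

the supremum being over non zero $f\in L_0^2$ with $\sigma'^2(f)<\infty$. Thus $q$ is uniformly at least as efficient as $q'$ if and only if $\lambda\le\lambda'$. In that case the autocovariances are ordered at every lag.

Finally we determine how far (3) extends. Put $p^*=\max\{p,p/(p-1)\}$. For non-atomic $\pi$ and $1<p<\infty$ we prove that

$$\|\lambda-\lambda'\|_\infty\le\|T-T'\|_p\le(p^*-1)\|\lambda-\lambda'\|_\infty,\tag{5}$$

and we construct examples showing that $p^*-1$ cannot be lowered. For $p=1$ and $p=\infty$ no constant works.

Section 2 describes the spectral projections of $T$. Section 3 treats finitely many weights and contains the extremal examples. The general results are proved in section 4, and section 5 shows that they are special to the Metropolis acceptance rule.

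## 2 The spectral projections

For a measurable set $B$, let $H_B$ be the space of functions in $L_0^2$ that vanish outside $B$. The orthogonal projection of $L^2(\pi)$ onto $H_B$ is

$$E_Bf=1_B\,(f-\pi(f\mid B)),$$

where $\pi(f\mid B)$ is the mean of $f$ on $B$, and $E_B=0$ if $\pi(B)=0$. We have

$$\pi(B)\|E_Bf\|_2^2=\tfrac12\int_B\int_B(f(x)-f(y))^2\,\pi(dx)\pi(dy).\tag{6}$$

If $B\subseteq B'$, then $H_B\subseteq H_{B'}$, so $E_B\le E_{B'}$. If $B_n$ increases or decreases to $B$, then $E_{B_n}\to E_B$ strongly. This follows from the formula for $E_B$ when $\pi(B)>0$, and from $\|E_{B_n}f\|_2\le\|1_{B_n}f\|_2$ otherwise.

The first lemma restates known structure in the form we need. It is the continuous version of the description of eigenspaces in Gåsemyr (2006), and it is implicit in the formula of Smith and Tierney (1996). Operators on ultrametric spaces with an analogous representation are studied in Bendikov et al. (2014).

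**Lemma 1** *The function $\lambda$ takes values in $[0,1)$, with essential infimum $0$ and essential supremum $1-1/w^*$. The spectral projection of $T$ on $L_0^2$ for the interval $(-\infty,t]$ is $E_{\{\lambda\le t\}}$.*

Proof: Put $v^*=\operatorname{ess\,sup}u$ and

$$A(v)=\int\min\{u,v\}\,d\pi=\int_0^v\pi(u\ge s)\,ds .$$

Then $A$ is an absolutely continuous increasing bijection from $[0,v^*)$ to $[0,1)$. Moreover $A(v)=1$ for $v\ge v^*$, and $A(v)=v$ for $v\le1/w^*$. Since $\lambda=1-A(u)$, the first assertion follows, and

$$\{u\ge v\}=\{\lambda\le1-A(v)\}\quad\text{for }v<v^*.$$

Write $\min\{u(x),u(y)\}=\int_0^\infty1\{u(x)\ge v,\,u(y)\ge v\}\,dv$. Using (6) and then substituting $t=1-A(v)$, we obtain

$$\begin{aligned}\langle f,(I-T)f\rangle&=\tfrac12\iint\min\{u(x),u(y)\}(f(x)-f(y))^2\,\pi(dx)\pi(dy)\\&=\int_0^{v^*}\pi(u\ge v)\|E_{\{u\ge v\}}f\|_2^2\,dv=\int_0^1\|E_{\{\lambda\le t\}}f\|_2^2\,dt .\end{aligned}$$

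The family $E_{\{\lambda\le t\}}$ is increasing and right continuous in $t$. It vanishes for $t<0$ and is the identity on $L_0^2$ for $t\ge1$. By the last display, $\int t\,dE_{\{\lambda\le t\}}$ and $T$ have the same quadratic form on $L_0^2$. Both are self-adjoint, so they are equal.

**Lemma 2** *Let $h:\Omega\to[0,1)$ be measurable with essential infimum $0$. Then*

$$q=\int_0^1\pi(\,\cdot\mid h\le t)\,dt\tag{7}$$

*is a proposal with $\lambda=h$, and its weight is a function of $h$.*

Proof: The density of the probability measure $q$ is $u(x)=\int_{h(x)}^1dt/\pi(h\le t)$, which is positive. By Fubini's theorem,

$$\int\min\{u(x),u(y)\}\,\pi(dy)=\int_{h(x)}^1\int\frac{1\{h(y)\le t\}}{\pi(h\le t)}\,\pi(dy)\,dt=1-h(x).$$

This proves the lemma.

For any measurable $h:\Omega\to[0,\infty)$ and $f\in L^2(\pi)$, define

$$Q_h(f)=\int_0^\infty\left(\|E_\Omega f\|_2^2-\|E_{\{h\le t\}}f\|_2^2\right)dt\in[0,\infty].\tag{8}$$

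If $h$ is bounded, $Q_h$ is the quadratic form of a bounded self-adjoint operator, which we denote by $S_h$.

Let $\nu_f$ be the spectral measure of $T$ at $f\in L_0^2$. By lemma 1 it is concentrated on $[0,1)$. If $\varphi:[0,1)\to[0,\infty)$ is continuous and nondecreasing, then $\{\varphi\le s\}$ is empty, an interval $[0,t]$, or $[0,1)$. In each case $\nu_f(\varphi\le s)=\|E_{\{\varphi(\lambda)\le s\}}f\|_2^2$. Hence $\int\varphi\,d\nu_f=Q_{\varphi(\lambda)}(f)$. Writing $\Pi$ for the projection onto the constants, we get for $n\ge1$

$$T^n=\Pi+S_{\lambda^n},\qquad\sigma^2(f)=Q_\tau(f),\quad\text{where }\tau=\frac{1+\lambda}{1-\lambda}.\tag{9}$$

The advantage of (8) is that the projections $E_B$ can be compared even when the sets come from different proposals.

**Lemma 3** *Let $h,h':\Omega\to[0,\infty)$ be measurable.*

- (i) *For $c>0$ and $d\ge0$ we have $Q_{ch+d}(f)=cQ_h(f)+d\|E_\Omega f\|_2^2$.*
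- (ii) *If $h\le h'$, then $Q_h\le Q_{h'}$.*
- (iii) *If $\pi$ is non-atomic and $Q_h\le Q_{h'}$ on $L_0^2$, then $h\le h'$.*

Proof: Part (i) is a change of variable in (8). Part (ii) holds because $\{h'\le t\}\subseteq\{h\le t\}$ for every $t$.

If the conclusion of (iii) fails, there are rationals $a>b$ such that $B=\{h\ge a,\ h'\le b\}$ has positive measure. Since $\pi$ is non-atomic, $H_B$ contains a function $f$ of norm $1$. For $t<a$ the set $\{h\le t\}$ is disjoint from $B$, so $E_{\{h\le t\}}f=0$. For $t\ge b$ the set $\{h'\le t\}$ contains $B$, so $E_{\{h'\le t\}}f=f$. Hence $Q_h(f)\ge a>b\ge Q_{h'}(f)$, a contradiction.

## 3 The case of finitely many importance weights

Let $C_0,\dots,C_N$ be a partition of $\Omega$ into sets of positive measure. Put

$$B_{-1}=\emptyset,\qquad B_k=C_0\cup\dots\cup C_k,\qquad D_k=E_{B_k}-E_{B_{k-1}} .$$

The $D_k$ are mutually orthogonal projections. Suppose $h$ takes the value $h_k$ on $C_k$, where $0\le h_0\le\dots\le h_N$. Then $E_\Omega-E_{\{h\le t\}}$ is the sum of the $D_k$ with $h_k>t$, and so

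$$S_h=\sum_{k=0}^Nh_kD_k.\tag{10}$$

We use the following theorem of Burkholder (1984). If $1<p<\infty$, $(d_k)$ is a finite real martingale difference sequence in $L^p$, and $v_k\in[-1,1]$ are constants, then

$$\Big\|\sum v_kd_k\Big\|_p\le(p^*-1)\Big\|\sum d_k\Big\|_p .$$

Now $I-E_B$ is the conditional expectation given the $\sigma$-algebra generated by the measurable subsets of $B^c$. This $\sigma$-algebra grows as $B$ shrinks. Consequently $\Pi f,D_Nf,D_{N-1}f,\dots,D_0f$ is a martingale difference sequence with sum $f$. For all real $v_0,\dots,v_N$ we therefore have

$$\Big\|\sum_{k=0}^Nv_kD_k\Big\|_p\le(p^*-1)\max_k|v_k|.\tag{11}$$

Two functions that order the cells differently give different martingales. To pass between them we use the fact that $h\mapsto S_h$ is piecewise linear. It is an operator valued version of the extension of a set function in Lovász (1983).

**Proposition 1** *If $h,h'\ge0$ are measurable and take finitely many values, and $1<p<\infty$, then $\|S_h-S_{h'}\|_p\le(p^*-1)\|h-h'\|_\infty$.*

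Proof: Choose a finite partition on whose cells both functions are constant, and put $h^\theta=(1-\theta)h+\theta h'$. The value of $h^\theta$ on each cell is affine in $\theta$. Hence there are points $0=\theta_0<\dots<\theta_m=1$ such that, for each $j$, a single numbering of the cells makes these values nondecreasing for all $\theta\in[\theta_{j-1},\theta_j]$. With this numbering, (10) applies at both endpoints and gives

$$S_{h^{\theta_j}}-S_{h^{\theta_{j-1}}}=(\theta_j-\theta_{j-1})\sum_k(h'_k-h_k)D_k .$$

By (11), the norm of this operator is at most $(\theta_j-\theta_{j-1})(p^*-1)\|h-h'\|_\infty$. Summing over $j$ completes the proof.

The next proposition shows that nothing is lost in this estimate, even for rejection probabilities. The example uses two interlacing step functions. The resulting martingale has a single large jump and is transformed by alternating signs, like the extremal martingales of Burkholder (1984).

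**Proposition 2** *Suppose $\pi$ is non-atomic, and let $\eta>0$.*

- (i) *For each $1<p<\infty$ there are proposals with finitely many weights and $\lambda\ne\lambda'$ such that $\|T-T'\|_p\ge(p^*-1-\eta)\|\lambda-\lambda'\|_\infty$.*
- (ii) *There are proposals with finitely many weights such that $\|\lambda-\lambda'\|_\infty<\eta$ and $\|T-T'\|_1=\|T-T'\|_\infty>2-\eta$.*

Proof: Let $N$ be odd, $\epsilon=1/(N+1)$ and $0<\rho<1$. Choose the partition so that $\pi(B_k)=\rho^{N-k}$ for $0\le k\le N$. Put $\lambda=\lambda'=0$ on $C_0$. On $C_k$, $k\ge1$, put

$$(\lambda,\lambda')=\begin{cases}(k\epsilon,\ (k-1)\epsilon)&k\text{ even},\\((k-1)\epsilon,\ k\epsilon)&k\text{ odd}.\end{cases}$$

By lemma 2 these are the rejection probabilities of two proposals with finitely many weights. Both are nondecreasing in $k$, so by (9) and (10)

$$\|\lambda-\lambda'\|_\infty=\epsilon,\qquad T-T'=\epsilon\sum_{k=1}^N(-1)^kD_k .$$

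Since $T-T'$ is symmetric, its norms for conjugate exponents agree. In (i) we may therefore assume $p\le2$, so that $p^*-1=1/(p-1)$.

Take $b>1$ and $\rho=b^{-p}$, and put $\beta=\rho/(1-\rho)=1/(b^p-1)$. For $k\ge1$ the function $e_k=1_{B_{k-1}}-\beta1_{C_k}$ lies in $H_{B_k}$ and is constant on $B_{k-1}$. Hence it lies in the range of $D_k$. For $z=\pm b$ define

$$f_z=\sum_{k=1}^Nz^{N-k}e_k .$$

Then $(T-T')f_b=-\epsilon f_{-b}$. Summing the geometric series gives

$$f_z+\frac1{z-1}=\begin{cases}z^j\left(\dfrac1{z-1}-\beta\right)&\text{on }C_{N-j},\ 0\le j<N,\\[2mm]\dfrac{z^N}{z-1}&\text{on }C_0.\end{cases}$$

Here $\pi(C_{N-j})=(1-\rho)\rho^j$, $\pi(C_0)=\rho^N$ and $|z|^p\rho=1$. It follows that

$$\Big\|f_z+\frac1{z-1}\Big\|_p^p=N(1-\rho)\Big|\frac1{z-1}-\beta\Big|^p+\frac1{|z-1|^p}.$$

Since $\beta<1/(b-1)$, we obtain

$$\lim_{N\to\infty}\frac{\|f_{-b}\|_p}{\|f_b\|_p}=\frac{\beta+1/(b+1)}{1/(b-1)-\beta}.$$

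As $b\downarrow1$ we have $(b-1)\beta\to1/p$, so the right side tends to $1/(p-1)$. This proves (i).

For (ii), let $G$ be the union of the $C_k$ with $k$ odd. For $0\le t<1$ the set $\{\lambda\le t\}$ is a $B_k$ with $k$ odd, so (7) gives $q(G)\ge1-\rho$. For $0\le t<1-\epsilon$ the set $\{\lambda'\le t\}$ is a $B_k$ with $k$ even, so $q'(G)\le\rho+\epsilon$. From a state in $C_0$ both chains accept every candidate. On $C_0$ we therefore have

$$(T-T')(1_G-1_{G^c})=2(q(G)-q'(G))\ge2(1-2\rho-\epsilon).$$

Taking $\rho$ and $\epsilon$ small completes the proof.

## 4 The general case

**Theorem 1** *Suppose $\pi$ is non-atomic. For any two proposals and any $n\ge1$, the smallest and largest points of the spectrum of $T^n-T'^n$ on $L_0^2$ are the essential infimum and supremum of $\lambda^n-\lambda'^n$. In particular,*

$$\|T^n-T'^n\|_2=\|\lambda^n-\lambda'^n\|_\infty .$$

Proof: Let $d$ be real, with positive and negative parts $d_+$ and $d_-$. By (9) and lemma 3 (i), the inequality $T^n-T'^n\le dI$ on $L_0^2$ is equivalent to

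$$Q_{\lambda^n+d_-}\le Q_{\lambda'^n+d_+}.$$

By parts (ii) and (iii) of the lemma, this holds if and only if $\lambda^n-\lambda'^n\le d$. This identifies the largest point of the spectrum, and interchanging the proposals gives the smallest. The norm formula follows because $T^n-T'^n$ is self-adjoint and vanishes on constants.

In view of Gåsemyr's theorem, one might expect the whole spectrum of $T-T'$ on $L_0^2$ to be the essential range of $\lambda-\lambda'$. This is false. Take $\pi(B)=1/2$, $\lambda=\frac121_{B^c}$ and $\lambda'=\frac121_B$. Then $\lambda-\lambda'=\pm\frac12$, whereas $T-T'=\frac12(E_{B^c}-E_B)$ annihilates $1_B-1_{B^c}$.

**Theorem 2** *Suppose $\pi$ is non-atomic and $1<p<\infty$. Then (5) holds for any two proposals, and $p^*-1$ cannot be replaced by a smaller constant. For $p=1$ and $p=\infty$, the upper bound fails with every constant.*

Proof: Put $h_m=\lfloor m\lambda\rfloor/m$ and $h_m'=\lfloor m\lambda'\rfloor/m$. By lemma 3 (i) and (ii), $\|S_{h_m}-S_\lambda\|_2\le1/m$, and likewise for $\lambda'$. For bounded $f_1,f_2$, proposition 1 now gives

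$$\begin{aligned}|\langle f_2,(T-T')f_1\rangle|&=\lim_m|\langle f_2,(S_{h_m}-S_{h'_m})f_1\rangle|\\&\le(p^*-1)\|\lambda-\lambda'\|_\infty\|f_1\|_p\|f_2\|_{p/(p-1)} .\end{aligned}$$

The operators $T$ and $T'$ are contractions on $L^p(\pi)$, so the upper bound follows by density.

For the lower bound, let $0\le d<\|\lambda-\lambda'\|_\infty$. For some $M$ the set $\{|\lambda-\lambda'|>d,\ u\le M,\ u'\le M\}$ has positive measure. For a subset $B$ of it, (2) gives

$$\|(T-T')1_B\|_p\ge d\,\pi(B)^{1/p}-2M\pi(B).$$

Divide by $\|1_B\|_p=\pi(B)^{1/p}$ and let $\pi(B)\downarrow0$. This shows that $\|T-T'\|_p\ge d$. The remaining assertions follow from proposition 2.

**Theorem 3** *Suppose $\pi$ is non-atomic. Then (4) holds for any two proposals, and the following are equivalent:*

- (i) *$\lambda\le\lambda'$.*
- (ii) *$\langle f,T^nf\rangle\le\langle f,T'^nf\rangle$ for all $f\in L_0^2$ and all $n\ge1$.*
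- (iii) *For some $n\ge1$, the inequality in (ii) holds for all $f\in L_0^2$.*
- (iv) *$\sigma^2(f)\le\sigma'^2(f)$ for all $f\in L_0^2$.*

Proof: The equivalence of (i), (ii) and (iii) follows from theorem 1. Let $c>0$. By (9) and lemma 3, the inequality $\sigma^2\le c\sigma'^2$ holds on $L_0^2$ if and only if $Q_\tau\le Q_{c\tau'}$, that is, if and only if $\tau\le c\tau'$. This proves (4). The case $c=1$ gives the equivalence of (i) and (iv).

By lemma 1, condition (i) orders all the spectral projections. For IMH operators with a non-atomic target, the usual operator order thus coincides with the spectral order of Olson (1971), which in general is stronger.

None of the comparisons in theorem 3 with $q\ne q'$ is a Peskun ordering. Since $u$ and $u'$ both have integral $1$, there are a constant $c$ and a set $B$ of positive measure on which $u<c<u'$. From any $x\in B$, the probability of moving to another point of $B$ is less than $c\pi(B)$ for the first chain and greater than $c\pi(B)$ for the second. On another set the roles are reversed.

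Condition (i), on the other hand, holds in familiar families.

**Corollary 1** *Suppose $\pi$ is non-atomic and $w=\psi(w')$, where $\psi:(0,\infty)\to(0,\infty)$ is nondecreasing and $\psi(t)/t$ is nonincreasing. Then (i) to (iv) of theorem 3 hold.*

Proof: Fix $x$ and put $R(y)=w(x)/w(y)$. By (1),

$$\frac{\lambda(x)}{1-\lambda(x)}=\frac{\int(R-1)_+\,d\pi}{\int\min\{1,R\}\,d\pi}.$$

The assumptions imply that $R(y)$ lies between $1$ and $R'(y)$. Replacing $R$ by $R'$ can therefore only increase the numerator and decrease the denominator. Hence $\lambda\le\lambda'$.

The corollary covers geometric interpolation towards the target, where $\psi(t)\propto t^\alpha$ with $0\le\alpha\le1$. It also covers the rejection sampling chains of Tierney (1994), where $\psi(t)\propto\max\{t,c\}$. For example, take the target $N(0,\Sigma)$ and the proposals $N(0,s\Sigma)$. Every autocovariance of every square integrable function is nondecreasing as $s$ moves away from $1$ in either direction.

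We now return to the approximation problem.

**Theorem 4** *Suppose $\pi$ is non-atomic. Let $q$ be a proposal, let $r\ge1$, and let $q'$ range over the proposals whose weight takes at most $r$ values.*

- (i) *With $F$ ranging over the subsets of $[0,1)$ that contain $0$ and have at most $r$ points,*
$$\inf_{q'}\|T-T'\|_2=\inf_F\max_{s\in\Lambda}\operatorname{dist}(s,F)\le\frac{1-1/w^*}{2r-1}.$$
*The inequality is an equality when $\Lambda$ is an interval.*
- (ii) *If $\Lambda$ is an interval and $w^*<\infty$, the smallest $c$ for which some $q'$ satisfies $\sigma^2/c\le\sigma'^2\le c\sigma^2$ on $L_0^2$ is $(2w^*-1)^{1/(2r-1)}$.*

Proof: By (1) and lemma 1, the values that $\lambda'$ takes with positive probability form an admissible set $F$. Theorem 1 gives

$$\|T-T'\|_2=\|\lambda-\lambda'\|_\infty\ge\max_{s\in\Lambda}\operatorname{dist}(s,F).$$

Conversely, given $F$, let $h(x)$ be the point of $F$ nearest to $\lambda(x)$, taking the smaller one in case of a tie. Then $\pi(h=0)>0$. By lemma 2, $h$ is the rejection probability of a proposal with at most $r$ weights, and for this proposal equality holds.

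Put $\ell=1-1/w^*$. Every point of $[0,\ell]$ is within $\ell/(2r-1)$ of one of the points $2j\ell/(2r-1)$, $0\le j<r$. On the other hand, suppose every point of $[0,\ell]$ is within $d$ of $F$. Then $[0,\ell]$ is covered by $[0,d]$ and $r-1$ intervals of length $2d$, so $(2r-1)d\ge\ell$. This proves (i).

By (4), the condition in (ii) is equivalent to $\|\log\tau-\log\tau'\|_\infty\le\log c$. The essential range of $\log\tau$ is $[0,\log(2w^*-1)]$. The same rounding and covering argument, applied on this scale, proves (ii).

The set $\Lambda$ is an interval whenever $\Omega$ is a connected open subset of Euclidean space, $\pi$ has full support and $w$ is continuous, because $\lambda=1-A(u)$ is then continuous.

The upper bounds in theorems 1 and 2, and the implications from (i) in theorem 3, did not use the absence of atoms. They hold on finite and countable spaces as well. The equalities need not. On a space with two points, (9) shows that $\lambda=(0,s)$ and $\lambda'=(s,0)$ give the same operator.

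## 5 The case of other acceptance rules

Let $g:(0,\infty)\to(0,1]$ be measurable and satisfy $g(t)=tg(1/t)$. Accepting a candidate with probability $g(w(y)/w(x))$ again gives a chain that is reversible with respect to $\pi$. The Metropolis rule is $g(t)=\min\{1,t\}$, and the rule of Barker (1965) is $g(t)=t/(1+t)$.

In this section $\lambda$ and $T$ refer to the rule $g$. They are given by (1) and (2) with $\min\{a,b\}$ replaced by

$$m(a,b)=\min\{a,b\}\;g\!\left(\frac{\max\{a,b\}}{\min\{a,b\}}\right).$$

Put $\gamma=g(1)$.

**Theorem 5** *Suppose $\pi$ is non-atomic.*

- (i) *The inequality $\|T-T'\|_2\le\|\lambda-\lambda'\|_\infty$ holds for all pairs of proposals if and only if $g(t)=\gamma\min\{1,t\}$.*
- (ii) *If $g$ is nondecreasing and not of this form, there are proposals with $\lambda<\lambda'$ everywhere and $\sigma^2(f)>\sigma'^2(f)$ for some $f\in L_0^2$.*

Proof: If $g(t)=\gamma\min\{1,t\}$, then $I-T$ and $1-\lambda$ are $\gamma$ times their Metropolis counterparts, and theorem 1 applies.

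Conversely, suppose the inequality in (i) holds. Take $\pi(B)=1/2$. For $0<v\le1$, let $u=2-v$ on $B$ and $u=v$ on $B^c$, and put $\mu(v)=m(2-v,v)$. Then $1_B-1_{B^c}$ is an eigenvector of $I-T$ with eigenvalue $\mu(v)$. Moreover,

$$1-\lambda=\tfrac12\big(\gamma(2-v)+\mu(v)\big)\ \text{ on }B,\qquad1-\lambda=\tfrac12\big(\gamma v+\mu(v)\big)\ \text{ on }B^c .$$

Comparing two values $v>v'$, we get

$$|\mu(v)-\mu(v')|\le\|T-T'\|_2\le\tfrac12|\mu(v)-\mu(v')|+\tfrac12\gamma(v-v').$$

Hence $\mu(v)-\gamma v$ is nonincreasing. It vanishes at $v=1$, and it tends to $0$ as $v\to0$ because $0<\mu(v)\le v$. It is therefore identically zero. This means that $g=\gamma$ on $[1,\infty)$, and $g(t)=tg(1/t)$ completes the proof of (i).

In (ii), the limit $\kappa=\lim_{t\to\infty}g(t)$ exceeds $\gamma$, so we can fix $z$ with $1+\gamma/\kappa<z<2$. Partition $\Omega$ into sets $C_1,C_2,C_3$ of measures $\delta,\delta,1-2\delta$. Consider a proposal with constant weight on each set, giving them probabilities $q_1,q_2,q_3>0$. As $\delta\to0$, the values of $1-\lambda$ on the three sets tend to

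$$\gamma q_1+m(q_1,q_2)+\kappa q_3,\qquad\gamma q_2+m(q_1,q_2)+\kappa q_3,\qquad\gamma q_3.\tag{12}$$

For $f_0=1_{C_1}-1_{C_2}\in L_0^2$ we have at the same time

$$\frac{\langle f_0,(I-T)f_0\rangle}{\|f_0\|_2^2}\to2m(q_1,q_2)+\kappa q_3.\tag{13}$$

Now take

$$(q_1,q_2,q_3)=(1-(2+z)\epsilon,\ \epsilon,\ (1+z)\epsilon),\qquad(q_1',q_2',q_3')=(1-3\epsilon,\ 2\epsilon,\ \epsilon).$$

As $\epsilon\to0$, we have $m(q_1,q_2)-m(q_1',q_2')=-\kappa\epsilon+o(\epsilon)$. The differences between the unprimed and primed quantities in (12), divided by $\epsilon$, therefore tend to

$$(\kappa-\gamma)(z-1),\qquad\kappa z-\kappa-\gamma,\qquad\gamma z .$$

All three are positive. The corresponding limit for (13) is $\kappa(z-2)$, which is negative. Choosing first $\epsilon$ and then $\delta$ small, we obtain $\lambda<\lambda'$ everywhere and

$$\langle f_0,(I-T)f_0\rangle<\langle f_0,(I-T')f_0\rangle.\tag{14}$$

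Both kernels dominate a positive multiple of $\pi$, so $T$ and $T'$ have norm less than $1$ on $L_0^2$. Thus $\sigma^2(f)=2\langle f,(I-T)^{-1}f\rangle-\|f\|_2^2$, and likewise for $\sigma'^2$. If $\sigma^2\le\sigma'^2$ held on $L_0^2$, then $(I-T)^{-1}\le(I-T')^{-1}$ there. Inversion reverses the order of positive invertible operators, so this would give $I-T\ge I-T'$, contradicting (14).
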